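\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\deq}{\triangleq}
\newcommand{\veps}{\varepsilon}
\newcommand{\act}{\mathrm{r}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tsig}{\widetilde{\sigma}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}

\title{A Short Proof of the Suboptimality Bound for Moment Matching in Model-Based Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based offline reinforcement learning can avoid sampling its Bellman targets by passing means and variances through the critic. Akg\"ul, Hau{\ss}mann, and Kandemir bound the suboptimality of the resulting policy by combining a Wasserstein recursion with the theory of pessimistic value iteration. We derive their bound, with the same constants, from two telescoping sums and one pointwise triangle inequality. The proof invokes no result from optimal transport or reinforcement learning theory and evaluates no integral. It applies to layers of any width and to any $1$-Lipschitz activation. We also make explicit the conventions under which the bound holds, and give counterexamples to two stronger readings of it.
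\end{abstract}

\section{Introduction}

Offline reinforcement learning seeks a good policy from a fixed dataset. Since the agent cannot test its value estimates in the environment, Pessimistic Value Iteration (PEVI) subtracts a penalty from each estimated Bellman target \citep{jin2021}. In model-based methods the target is the expectation of a neural critic at a random next state, and is commonly estimated by sampling.

Moment Matching Offline Model-Based Policy Optimization (MOMBO) \citep{akgul2024} instead replaces each hidden layer by a normal vector with the same means and variances. The main guarantee of that paper, its Theorem~3, reads
\begin{equation}\label{eq:goal}
\SubOpt(\pi_\MM)\le 2H\sum_{l=2}^{L}\big(G(\tX_{l-1})+C_{l-1}\big)\prod_{j=l}^{L}\lVert A_j\rVert .
\end{equation}
Here $H$ is the horizon, the $A_j$ are the weight matrices of the critic, and $G$ and $C_l$ are layerwise errors. The original proof, which is the only one we know of, follows the distance between the true and approximate distributions through the network and then appeals to the suboptimality theorem for PEVI.

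Only the mean of the critic's output needs to be controlled, so the true distributions of the hidden layers never have to be introduced. Our contributions are as follows:
\begin{enumerate}[label=\emph{(\roman*)}]
\item We prove \eqref{eq:goal} directly from the definitions. The entire argument is in Appendices~\ref{app:prereq} and~\ref{app:main}.
\item The same argument covers vector-valued layers and general $1$-Lipschitz activations, whereas the original one-layer estimate treats a single ReLU unit. Other penalties and model errors enter as additive terms.
\item We show that \eqref{eq:goal} can fail if one changes the penalty used in its original proof, or replaces $C_l$ by the elementwise formula proposed for it.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Reinforcement learning.}
Consider a Markov Decision Process (MDP) whose states and actions lie in Euclidean spaces, with bounded reward $R(s,a)$, transition kernel $P$, discount $\gamma\in(0,1)$, and horizon $H$. Fix any initial state $s_1$. For a policy $\pi=(\pi_h)_{h\le H}$ and an optimal policy $\pi^*$, put
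\[
J(\pi)\deq\E_\pi\sum_{h=1}^H\gamma^{h-1}R(s_h,a_h),\qquad \SubOpt(\pi)\deq J(\pi^*)-J(\pi).
\]
We abbreviate $\E_\pi[u_h(s_h,a_h)]$ to $\E_\pi u_h$. As usual, all functions are assumed measurable and maxima over actions are attained.

\paragraph{Bellman operators.}
Critics $Q_1,\dots,Q_H$, with $Q_{H+1}=0$, determine a greedy policy, its estimated values, and the exact Bellman targets:
\begin{gather*}
\pi_h(s)\in\arg\max_a Q_h(s,a),\qquad V_h(s)\deq Q_h(s,\pi_h(s)),\\
B_h(s,a)\deq R(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}V_{h+1}(s').
\end{gather*}

\paragraph{Notation.}
We write $\lVert\cdot\rVert$ for the $L1$-norm of a vector and for the induced norm of a matrix. The entrywise $L1$-norm of a matrix is at least as large, so our bounds hold for it too. The $1$-Wasserstein distance $W_1(U,U')$ is the infimum of $\E\lVert U-U'\rVert$ over all couplings of $U$ and $U'$. The standard normal density and distribution function are $\phi$ and $\Phi$.

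\paragraph{Scope and problem statement.}
We prove \eqref{eq:goal} under the conventions used in the proofs of \citet{akgul2024}. The propagated input has the true law of the next state-action pair, and the critic equals its target. The term $C_l$ is the Wasserstein distance by which their appendix defines it. The sum in \eqref{eq:goal} serves both as the penalty and as a bound uniform over steps, states, and actions, so we write the supremum explicitly. Sections~\ref{sec:analysis} and~\ref{sec:examples} describe what happens outside these conventions.

\section{Pessimistic value iteration algorithms}

For $h=H,\dots,1$, a PEVI algorithm forms an estimate $\widehat B_h$ of $B_h$, chooses a penalty $\Gamma_h$, and sets $Q_h=\widehat B_h-\Gamma_h$. It returns the greedy policy. Its target error and Bellman residual are
\begin{equation}\label{eq:residual}
e_h\deq B_h-\widehat B_h,\qquad \iota_h\deq B_h-Q_h=e_h+\Gamma_h .
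\end{equation}
We need one standard fact about greedy policies, a form of Lemma~3.1 of \citet{jin2021}. Appendix~\ref{app:prereq} proves it in one display.

\begin{lemma}[\emph{Telescoping over time}]\label{lem:time}
The greedy policy $\pi$ of any bounded critics satisfies
\[
\SubOpt(\pi)\le\sum_{h=1}^H\gamma^{h-1}\big(\E_{\pi^*}\iota_h-\E_\pi\iota_h\big).
\]
\end{lemma}

\section{Moment matching-based value iteration}

Let $f=f_L\circ\act\circ f_{L-1}\circ\dots\circ\act\circ f_1$ be a real-valued Multi-Layer Perceptron (MLP), where $f_l(x)=A_lx+b_l$ and the activation $\act$ is $1$-Lipschitz and acts elementwise. Starting from an input $\tX_0$ with finite second moments, moment matching computes
\[
Z_l\deq f_l(\tX_{l-1})\quad(1\le l\le L),\qquad
\tX_l\sim\Norm\big(\tmu_l,\operatorname{diag}(\tsig_l^2)\big)\quad(1\le l<L),
\]
where $\tmu_l$ and $\tsig_l^2$ are the elementwise mean and variance of $\act(Z_l)$. It returns the mean $\mu_\MM$ and standard deviation $\sigma_\MM$ of $Z_L$. For ReLU and a normal input with independent coordinates, this is Algorithm~1 of \citet{akgul2024}.

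The layerwise errors are
\begin{equation}\label{eq:GC}
G(\tX_l)\deq\E\lVert\act(\tX_l)-\tX_l\rVert,\qquad C_l\deq W_1(Z_l,\tX_l).
\end{equation}
For ReLU we have $\act(x)-x=\max(0,-x)$, so
\[
G(\tX_l)=\sum_i\Big[\tsig_{l,i}\,\phi\big(\tmu_{l,i}/\tsig_{l,i}\big)-\tmu_{l,i}\,\Phi\big(-\tmu_{l,i}/\tsig_{l,i}\big)\Big],
\]
with degenerate units understood by continuity. This is the expression of \citet{akgul2024}, summed over units. They state their theorem for $1$-Lipschitz activations but define $\tX_l$ and $G$ only for ReLU; \eqref{eq:GC} supplies the definition in the other cases.

\subsection{Theoretical analysis of moment matching}\label{sec:analysis}

We pass from the exact mean to $\mu_\MM$ by replacing one layer at a time. The effect of each replacement is controlled by
\begin{equation}\label{eq:pointwise}
\lVert\act(z)-x\rVert\le\lVert\act(z)-\act(x)\rVert+\lVert\act(x)-x\rVert\le\lVert z-x\rVert+\lVert\act(x)-x\rVert .
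\end{equation}
After averaging, the two terms on the right become $C_l$ and $G(\tX_l)$. See Appendix~\ref{app:prereq} for the proof of the resulting estimate.

\begin{lemma}[\emph{Telescoping over layers}]\label{lem:layers}
For every MLP and input as above,
\begin{equation}\label{eq:mean}
\big|\E f(\tX_0)-\mu_\MM\big|\le\sum_{l=2}^{L}\big(G(\tX_{l-1})+C_{l-1}\big)\prod_{j=l}^{L}\lVert A_j\rVert .
\end{equation}
\end{lemma}

Moment matching-based PEVI uses the target
\[
\widehat B_h(s,a)=R(s,a)+\gamma\mu_\MM,
\]
computed from the MLP $f=Q_{h+1}$ and the input $\tX_0=(s',\pi_{h+1}(s'))$ with $s'\sim P(\cdot|s,a)$. Let $\veps_h(s,a)$ be the corresponding right side of \eqref{eq:mean}. At $h=H$ we set $\mu_\MM=\sigma_\MM=\veps_H=0$. Put $\veps\deq\sup_{h,s,a}\veps_h(s,a)$, which we may assume finite.

\begin{theorem}[\emph{Suboptimality of moment matching-based PEVI}]\label{thm:main}
Let $\pi_\MM$ be the output of moment matching-based PEVI with $L$-layer critics and $1$-Lipschitz activations. Then $|e_h|\le\veps_h$ for all $h$, and the following hold for every initial state.
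\begin{enumerate}[label=(\roman*)]
\item If $\Gamma_h=\veps$, or $\Gamma_h=\veps_h$, or more generally $|e_h|\le\Gamma_h\le\veps$, then
\[
\SubOpt(\pi_\MM)\le2\sum_{h=1}^H\E_{\pi^*}\Gamma_h\le 2H\veps .
\]
\item For arbitrary bounded penalties,
\[
\SubOpt(\pi_\MM)\le2H\veps+\sum_{h=1}^H\big(\sup\Gamma_h-\inf\Gamma_h\big).
\]
\end{enumerate}
\end{theorem}

Part (i) is \eqref{eq:goal}. Part (ii) gives the same bound for every constant penalty, including zero. It also covers the penalty $\beta\gamma\sigma_\MM$ that MOMBO uses in practice, whenever that penalty is bounded. See Appendix~\ref{app:main} for the proof.

\paragraph{Model and fitting errors.}
Parts (i) and (ii) use only $|e_h|\le\veps_h$. Suppose that propagation starts from a surrogate $\tX_0$ for the true input $X$, such as the prediction of a learned model. Suppose also that the critic misses its target by at most $\eta$, and absorb this miss into $\widehat B_h$. Since $f$ is $\prod_j\lVert A_j\rVert$-Lipschitz, the theorem then holds after adding $\eta+W_1(X,\tX_0)\prod_{j=1}^L\lVert A_j\rVert$ to $\veps_h$.

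\subsection{Comparison with the original proof}

The argument of \citet{akgul2024} has three stages, which we cite in their numbering.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Their Lemma~2 treats one ReLU unit by expressing $W_1$ as an integral of distribution functions and splitting it at zero. Inequality \eqref{eq:pointwise} gives the same two terms in any dimension and for any activation.
\item Their Lemmas~3, 5, and~6 propagate $W_1$ through the network and convert it to a difference of means. They use Kantorovich--Rubinstein duality and the triangle inequality for $W_1$. We telescope real numbers, and use nothing about $W_1$ beyond its definition.
\item Their Theorem~1 imports the PEVI guarantee of \citet{jin2021}. We prove the needed part from a single identity.
\end{enumerate}

\section{Counterexamples}\label{sec:examples}

The main text of \citet{akgul2024} suggests two stronger readings of \eqref{eq:goal}. The first takes the penalty to be $\beta\gamma\sigma_\MM$ with an unrestricted $\beta>0$. The second replaces $C_l$ by the elementwise expression that their Lemma~3 offers as an upper bound,
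\[
\overline C_l\deq\lVert m_l-\tmu_l\rVert+\lVert v_l-\tsig_l\rVert ,
\]
where $m_l$ and $v_l$ are the elementwise mean and standard deviation of $Z_l$. Write $\overline\veps$ for $\veps$ computed with $\overline C_l$. Both readings are false, as we prove in Appendix~\ref{app:examples}.

\begin{proposition}[\emph{Failure of the stronger readings}]\label{prop:examples}
Fix $\gamma\in(0,1)$ and $\beta>0$. Each of the following occurs along a sequence of MDPs with $H=2$, two actions, an exact normal transition model, and an exactly fitted ReLU critic.
\begin{enumerate}[label=(\roman*)]
\item With penalty $\beta\gamma\sigma_\MM$, we have $\veps\to0$ but $\SubOpt(\pi_\MM)\to\gamma\beta/2$.
\item With any constant penalty, including $\overline\veps$, we have $\overline\veps\to0$ but $\SubOpt(\pi_\MM)\to\gamma(\phi(0)-1/5)>0$.
\end{enumerate}
\end{proposition}

The second failure comes from correlations between units, and a valid closed form keeps them. If $Z_l\sim\Norm(m_l,\Sigma_l)$, couple $Z_l=m_l+\Sigma_l^{1/2}\xi$ and $\tX_l=\tmu_l+\operatorname{diag}(\tsig_l)\xi$ through one standard normal vector $\xi$. The Cauchy--Schwarz inequality gives
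\begin{equation}\label{eq:closed}
C_l\le\lVert m_l-\tmu_l\rVert+\sum_i\big\lVert\text{row $i$ of }\big(\Sigma_l^{1/2}-\operatorname{diag}(\tsig_l)\big)\big\rVert_2 .
\end{equation}
The right side equals $\overline C_l$ when $\Sigma_l$ is diagonal, in particular for layers of width one.

\section{Conclusion}

The suboptimality bound for moment matching follows from one sum over layers and one sum over time steps. Normality makes the propagated moments computable but plays no part in the proof.

\paragraph{Limitations.}
As in the original analysis, policy improvement is exactly greedy, so the optimization error of an actor network is not covered. For activations other than ReLU we use $G$ as in \eqref{eq:GC}, and make no claim about substituting the ReLU formula. Our counterexamples concern the guarantee and say nothing about the empirical performance of MOMBO.

\begin{thebibliography}{99}
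\small
\bibitem[Adams et~al.(2024)]{adams2024}
Adams, S., Patan\`e, A., Lahijanian, M., and Laurenti, L. (2024). Finite neural networks as mixtures of Gaussian processes: From provable error bounds to prior selection. arXiv:2407.18707.

\bibitem[Akg\"ul et~al.(2024)]{akgul2024}
Akg\"ul, A., Hau{\ss}mann, M., and Kandemir, M. (2024). Deterministic uncertainty propagation for improved model-based offline reinforcement learning. In \emph{NeurIPS}. arXiv:2406.04088.

\bibitem[Asadi et~al.(2018)]{asadi2018}
Asadi, K., Misra, D., and Littman, M.~L. (2018). Lipschitz continuity in model-based reinforcement learning. In \emph{ICML}. arXiv:1804.07193.

\bibitem[Frey and Hinton(1999)]{frey1999}
Frey, B.~J. and Hinton, G.~E. (1999). Variational learning in nonlinear Gaussian belief networks. \emph{Neural Computation}, 11.

\bibitem[Giovagnini et~al.(2026)]{giovagnini2026}
Giovagnini, F., Kotitsas, S., and Romito, M. (2026). Universality in deep neural networks: An approach via the Lindeberg exchange principle. arXiv:2605.02771.

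\bibitem[Jin et~al.(2021)]{jin2021}
Jin, Y., Yang, Z., and Wang, Z. (2021). Is pessimism provably efficient for offline RL? In \emph{ICML}. arXiv:2012.15085.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In \emph{ICML}.

\bibitem[Kuang and Lin(2026)]{kuang2026}
Kuang, S. and Lin, X. (2026). Exact Gaussian moment matching for residual networks: A second-order method. arXiv:2601.22307.

\bibitem[Lindeberg(1922)]{lindeberg1922}
Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15.

\bibitem[Sharma and Precup(2026)]{sharma2026}
Sharma, S. and Precup, D. (2026). Analytic planning under uncertainty with moment closure. arXiv:2608.02519.

\bibitem[Singh and Yee(1994)]{singh1994}
Singh, S.~P. and Yee, R.~C. (1994). An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16.

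\bibitem[Wu et~al.(2019)]{wu2019}
Wu, A., Nowozin, S., Meeds, E., Turner, R.~E., Hern\'andez-Lobato, J.~M., and Gaunt, A.~L. (2019). Deterministic variational inference for robust Bayesian neural networks. In \emph{ICLR}.
\end{thebibliography}

\appendix
\begin{center}\Large\textsc{Appendix}\end{center}

\section{Related work}

\paragraph{Model-based reinforcement learning.}
The closest work is \citet{akgul2024}, to whom the bound \eqref{eq:goal} and the split of each layer's error into $G$ and $C_l$ are due. \citet{asadi2018} control value errors by Lipschitz constants and the Wasserstein error of a model, as we do for surrogate inputs. \citet{sharma2026} avoid propagation error by choosing a value class with closed-form normal expectations.

\paragraph{Approximate value iteration.}
Lemma~\ref{lem:time} is not new. Its proof is the telescoping behind the performance difference lemma \citep{kakade2002}, and the observation that a valid penalty gives $0\le\iota_h\le2\Gamma_h$ is from \citet{jin2021}. That uniformly accurate values yield a good greedy policy without pessimism is classical \citep{singh1994}.

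\paragraph{Uncertainty propagation.}
Moment matching in networks has a long history in variational inference \citep{frey1999,wu2019}. Layerwise error bounds are given by \citet{adams2024} for Gaussian mixtures in Wasserstein distance, and by \citet{kuang2026} for smooth activations in a smooth metric. Our second counterexample borrows from the latter (their Example~3) the device of averaging identical units so that diagonal moment matching loses the variance. Replacing random variables by normal ones, one at a time, is the method of \citet{lindeberg1922}; \citet{giovagnini2026} apply it to the weights of deep random networks.

\section{Theoretical analysis}

\subsection{Prerequisites}\label{app:prereq}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
By definition, $R(s,a)=\iota_h(s,a)+Q_h(s,a)-\gamma\,\E_{s'\sim P(\cdot|s,a)}V_{h+1}(s')$. Sum this along the trajectory of any policy $\pi'$ and shift the index of $V$, using $V_{H+1}=0$:
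\[
J(\pi')=V_1(s_1)+\sum_{h=1}^H\gamma^{h-1}\,\E_{\pi'}\big[\iota_h(s_h,a_h)+Q_h(s_h,a_h)-V_h(s_h)\big].
\]
The difference $Q_h(s_h,a_h)-V_h(s_h)$ is at most zero under $\pi^*$ and equals zero under the greedy policy $\pi$. Subtract the identity for $\pi$ from that for $\pi^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Let $g_l$ be the part of the network after hidden layer $l$, so that $g_{L-1}=f_L$, $g_{l-1}=g_l\circ\act\circ f_l$, and $g_0=f$. It is Lipschitz with constant $K_l\deq\prod_{j>l}\lVert A_j\rVert$. The numbers $\E g_l(\tX_l)$ start at $\E f(\tX_0)$ for $l=0$ and end at $\mu_\MM$ for $l=L-1$. Since $g_{l-1}(\tX_{l-1})=g_l(\act(Z_l))$,
\[
\E f(\tX_0)-\mu_\MM=\sum_{l=1}^{L-1}\Big(\E g_l(\act(Z_l))-\E g_l(\tX_l)\Big).
\]
Fix $l$. Under any coupling of $Z_l$ and $\tX_l$, inequality \eqref{eq:pointwise} gives
\[
\big|\E g_l(\act(Z_l))-\E g_l(\tX_l)\big|\le K_l\,\E\lVert\act(Z_l)-\tX_l\rVert\le K_l\big(\E\lVert Z_l-\tX_l\rVert+G(\tX_l)\big).
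\]
The left side does not depend on the coupling, so it is at most $K_l(C_l+G(\tX_l))$. Summing over $l$ and shifting the index by one gives \eqref{eq:mean}.
\end{proof}

The proof is unchanged if each layer has its own activation.

\subsection{Proof of theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We have $e_H=0$. For $h<H$ we have $e_h=\gamma(\E Q_{h+1}(\tX_0)-\mu_\MM)$, so $|e_h|\le\veps_h\le\veps$ by Lemma~\ref{lem:layers}. The critics $Q_h=B_h-e_h-\Gamma_h$ are then bounded, by backward induction, and Lemma~\ref{lem:time} applies with $\iota_h=e_h+\Gamma_h$.

In case (i), $0\le\iota_h\le2\Gamma_h$, so the $h$-th summand of that lemma is at most $2\E_{\pi^*}\Gamma_h\le2\veps$. In case (ii), it is at most $\sup\iota_h-\inf\iota_h\le2\veps+\sup\Gamma_h-\inf\Gamma_h$.
\end{proof}

\subsection{Proof of proposition \ref{prop:examples}}\label{app:examples}

This subsection is not needed for Theorem~\ref{thm:main}.

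\begin{proof}
Let $\act$ be ReLU, let states be real, and let $n>\beta$ be an integer tending to infinity. Take the reward
\[
R(s,a)=\act\big(n-\act(s)\big)=\act\Big(n-\act\Big(\frac1k\sum_{i=1}^k\act(s+n)-n\Big)\Big)\in[0,n].
\]
The last expression is an MLP with hidden widths $k,1,1$ and an identity output layer, and $\lVert A_j\rVert\le1$ for $j\ge2$. In both parts $\Gamma_2$ is constant, so we can take $Q_2$ to be this network up to its output bias. That bias affects neither the layerwise errors nor the policy, and we omit it. Let $\pi_2$ be constant.

From every state, a \emph{safe} action leads to a fixed point of $(0,n)$, and a \emph{risky} action leads to a fixed normal law of variance one. Only the first action matters, and only through the second reward. For the safe action all pre-activations are positive and deterministic. Its propagated mean is therefore exact, and its $\sigma_\MM$ and layerwise errors vanish.

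For the risky action, consider one unit with pre-activation $Z=m+v\xi$, where $\xi\sim\Norm(0,1)$, and put $\Delta^2\deq\E(\act(Z)-Z)^2$. The triangle inequality in $L^2$ shows that the matched moments satisfy $|\tmu-m|\le\Delta$ and $|\tsig-v|\le\Delta$. Writing $\tX=\tmu+\tsig\xi$, we get
\[
G(\tX)\le\E\max(0,-Z)+\E|\tX-Z|\le3\Delta .
\]
The unit thus contributes at most $5\Delta$ to $G+\overline C_l$. We use two estimates:
\begin{enumerate}[label=(\alph*)]
\item If $m\ge0$, then $\Delta\le v$.
\item If $m\ge n/4$ and $v\le2$, then $\Delta^2\le4\,\E[\xi^2\mathbf 1_{\xi<-n/8}]$, so $n\Delta\to0$.
\end{enumerate}

\emph{Part (i).} Take $k=1$, the safe state $(n+\beta)/2$, and the risky law $\Norm(n/2,1)$. Applying (b) layer by layer, the three hidden pre-activations have means $3n/2$, $n/2+o(1)$, and $n/2+o(1)$, and standard deviations $1+o(1)$. Since $C_l\le\overline C_l$ by \eqref{eq:closed}, we obtain $\veps\to0$, $\mu_\MM=n/2+o(1)$, and $\sigma_\MM\to1$.

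The risky action has penalized next value $n/2-\beta+o(1)$, and the safe action has $n/2-\beta/2$. For large $n$ the algorithm therefore chooses the safe action. By symmetry, the true next value of the risky action is $n/2$, so the loss is $\gamma\beta/2$.

\emph{Part (ii).} Take $k=n$, the safe state $1/5$, and the risky law $\Norm(0,1)$. Each unit of the first layer has $m=n$ and $v=1$, so by (b) the $n$ units together contribute $o(1)$. Their matched means are at least $n$, because $\act(z)\ge z$. Moment matching treats them as independent, so the second layer has $0\le m=o(1)$ and $v=(1+o(1))/\sqrt n$, and (a) applies. The third layer has $m=n-o(1)$ and $v=o(1)$, and (b) applies.

Hence $\overline\veps\to0$ and $\mu_\MM=n-o(1)$. For large $n$ this exceeds the safe value $n-1/5$, so the algorithm chooses the risky action. Its true next value is $n-\E\min(n,\act(\xi))=n-\phi(0)+o(1)$, and the loss tends to $\gamma(\phi(0)-1/5)$.
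\end{proof}

\end{document}
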